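# Estimation of forced solutions of local equations at the pointwise rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced origins on the circle, turning points of densities and zeros of vector fields on the sphere exist for topological reasons, but noise can create many false ones. We show that, for local equations, a guarantee of existence removes the need for a multiplicity correction. Consider $m$ conditions on a family of independent variables, each sharing variables with at most $\Delta$ others. If some condition holds whatever values the variables take, then a randomized rule selects one that holds, at the cost of a factor of at most $96\Delta^6$ in the largest expected local error. Without this guarantee, and if each condition can hold, the factor is at least $m/(6\Delta^2)$. We then treat density estimation and Gaussian regression with known Hölder smoothness on a closed manifold. A local equation can be solved with a residual of the pointwise order whenever its solvability survives perturbations of a constant multiple of the uniform error. No uniqueness or non-degeneracy is needed. For homogeneous linear equations, the minimax residual avoids the logarithmic loss if and only if a solution always exists. For zeros of vector fields on a connected orientable manifold, this means that the Euler characteristic is not zero.

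## 1. Introduction

Many features of directional data are defined by an equation. Examples are the turning points of a circular density and the calm points of a wind field. Often a topological argument shows that a solution exists, without saying how many there are or how flat the function is around them. The circular Bernstein polynomial estimator of Carnicero et al. (2018) rests on such an argument. The circle is cut at an origin whose two adjacent bins have equal mass, and the intermediate value theorem supplies such an origin for every density and, to within one observation, for the sample. Usually the sample has many. Carnicero et al. leave open how the selected origin behaves, relate this question to the estimation of turning points, and suggest extensions to the sphere and the torus.

Two kinds of guarantee are available for an estimated solution. If the true solutions are isolated and non-degenerate, linearization gives the rate of estimation at a single point, see e.g. Eddy (1980) and Müller (1985). Recent work on peaks of random fields, such as Davenport et al. (2022) and Green and Taylor (2025), also uses curvature conditions. Without such conditions, the usual argument bounds the error uniformly over the domain. This amounts to a Bonferroni correction, and it replaces the pointwise rate of Stone (1980) by the slower uniform rate of Stone (1982).

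In this paper, we determine when the correction can be avoided. For local problems, it can be avoided when a solution exists for all possible data, whatever the reason for its existence, and it cannot be avoided when we only know that the true function has a solution. To see the size of the effect, corrupt each label in Sperner's lemma independently with a small probability $\varepsilon$, on a triangulation of bounded degree. A fixed proportion of the triangles may become fully labelled, although only one was originally. Our rule still finds a correct triangle with probability $1-O(\varepsilon)$, however large the triangulation is.

Search problems with guaranteed solutions have been studied for their computational complexity by Papadimitriou (1994) and Lovász et al. (1995). Our rule is an exponential mechanism in the sense of McSherry and Talwar (2007). Its score counts modifications of the data, as in Asi and Duchi (2020), and is related to the pairing of defects in Dennis et al. (2002). The idea that a stable selection has little bias comes from work such as Dwork et al. (2015) and Zrnic and Jordan (2023). The standard accuracy bound for the exponential mechanism loses the logarithm of the number of candidates. The new step here is to construct, from existence alone, a stable score which increases linearly away from the solutions, so that this loss disappears.

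Section 2 gives the selection rule and proves the converse. Section 3 applies the rule to equations on manifolds and derives minimax rates. Section 4 treats the Bernstein origin, turning points, chords, vector fields and fixed points, and Section 5 discusses limitations and extensions.

## 2. Selection of a solution in a local system

Let $\mathcal Y=\prod_{i\in I}\mathcal Y_i$ be a finite product of non-empty standard Borel spaces. Its elements are called configurations. A *local system* consists of $m$ sites, where site $s$ has a scope $I_s\subset I$ and a Borel set $A_s\subset\mathcal Y$ determined by the coordinates in $I_s$. The solutions of a configuration $y$ are the sites in

$$V(y)=\{s: y\in A_s\}.$$

The system is *total* if $V(y)\neq\emptyset$ for every $y\in\mathcal Y$.

Two distinct sites are neighbours if their scopes intersect. We assume that each site has at most $\Delta\geq1$ neighbours. We write $\operatorname{dist}$ for the graph distance and $N[B]$ for the set of sites at distance at most one from $B$.

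A selection rule chooses a site $\hat s\in V(y)$, possibly at random, whenever $V(y)\neq\emptyset$. The *selection constant* $\kappa$ is the infimum of the numbers $C$ for which a single rule satisfies

$$(2.1)\qquad E[g_{\hat s}(Y)]\le C\max_s E[g_s(Y)]$$

for every $Y$ with independent coordinates and $V(Y)\neq\emptyset$ almost surely, and for all functions $g_s\ge0$ determined by the coordinates in $I_s$. We think of $g_s$ as the unknown error at site $s$. Bounding $g_{\hat s}$ by $\sum_s g_s$ gives the Bonferroni bound $\kappa\le m$.

### 2.1. Total systems

If a system is total, then so is one of its connected components. Otherwise we could splice together configurations without solutions on the separate components. We keep one total component and discard the other sites.

A *plan* for a site $s$ and a configuration $y$ is a triple $(\gamma,B,z)$, where $\gamma$ is a walk starting at $s$, $B$ is a set of sites, and $z$ is a configuration such that

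$$z=y \text{ outside } \bigcup_{b\in B}I_b\qquad\text{and}\qquad V(z)\subset N[\gamma].$$

Thus we may rewrite the data at some sites, and must then walk past all the solutions that remain. The cost of the plan is $|\gamma|+4|B|$, where $|\gamma|$ is the number of steps. Let $T_s(y)$ be the least cost, which is finite by connectedness.

The sets $\{T_s\le j\}$ are projections of Borel sets and so are universally measurable. All rules below are measurable in this sense.

**2.1. Lemma.** *In a connected total system, the following hold.*

*(a) $T_s(y)$ does not depend on the coordinates in $I_s$.*

*(b) If $y$ and $y'$ agree outside $I_t$, then $|T_s(y)-T_s(y')|\le4$ for every $s$.*

*(c) $|T_s(y)-T_t(y)|\le\operatorname{dist}(s,t)$.*

*(d) For every $s$ and $y$, there is a site $u\in N[V(y)]$ with $T_s(y)\ge T_u(y)+\operatorname{dist}(s,u)$.*

*Proof.* Let $(\gamma,B,z)$ be a plan for $s$ and $y$. If $y'$ agrees with $y$ outside $I_s$, replace $z$ by $y'$ on $I_s$. Any new solution lies in $N[s]\subset N[\gamma]$, so we obtain a plan for $s$ and $y'$ of the same cost. This proves (a). For (b), add $t$ to $B$. For (c), place a shortest path from $t$ to $s$ in front of $\gamma$.

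For (d), take a plan of least cost, and among these one with $|B|$ least. Suppose that some $b\in B$ is within distance two of $\gamma$. Insert in $\gamma$ a detour of at most four steps which visits $b$, remove $b$ from $B$, and reset $z$ to $y$ on $I_b$. Any new solution lies in $N[b]$, so this is again a plan. It costs no more and has a smaller set $B$, which is a contradiction.

Every site of $B$ is therefore at distance at least three from $\gamma$. It follows that $z$ and $y$ agree on the scope of every site in $N[\gamma]$, and hence $V(z)\subset V(y)$. Since the system is total, $V(z)$ is not empty. Let $u$ be the first site of $\gamma$ in $N[V(z)]$. Deleting the part of $\gamma$ before $u$ leaves a plan for $u$ and saves at least $\operatorname{dist}(s,u)$ steps. $\square$

Put $\lambda=2\Delta$ and

$$U(y)=\sum_s\lambda^{-T_s(y)},\qquad W(y)=\sum_{s\in V(y)}\lambda^{-T_s(y)}.$$

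Our rule selects site $s$ with probability

$$(2.2)\qquad \pi_s(y)=\mathbf 1\{s\in V(y)\}\,\lambda^{-T_s(y)}/W(y).$$

The following theorem is the main result. Write $Y_{-s}$ for the coordinates outside $I_s$.

**2.2. Theorem.** *Consider a total system and a random configuration $Y$. Suppose that the functions $g_s\geq 0$ satisfy $E[g_s(Y)\mid Y_{-s}]\le\varepsilon$ almost surely for every $s$. Then the site selected by (2.2) belongs to $V(Y)$, and*

$$E[g_{\hat s}(Y)]\le96\Delta^6\varepsilon.$$

*In particular, $\kappa\le96\Delta^6$, whatever the number of sites.*

*Proof.* At most $\Delta^j$ sites are at distance $j$ from a given site $u$, so $\sum_s\lambda^{-\operatorname{dist}(s,u)}\le2$. Parts (d) and (c) of Lemma 2.1 now give

$$(2.3)\qquad U(y)\le2\sum_{u\in N[V(y)]}\lambda^{-T_u(y)}\le2(1+\Delta\lambda)W(y)\le6\Delta^2W(y).$$

Define $p_s(y)=\lambda^{-T_s(y)}/U(y)$, so that $\sum_sp_s(y)=1$. If $y'$ agrees with $y$ outside $I_s$, then (2.3), (a) and (b) give

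$$(2.4)\qquad \pi_s(y)\le6\Delta^2\frac{\lambda^{-T_s(y)}}{U(y)}\le6\Delta^2\lambda^4\frac{\lambda^{-T_s(y')}}{U(y')}=96\Delta^6p_s(y').$$

Average over the conditional law of the coordinates in $I_s$. This yields $\pi_s(Y)\le96\Delta^6E[p_s(Y)\mid Y_{-s}]$, and so

$$E[\pi_s(Y)g_s(Y)]\le96\Delta^6E\Big[E[p_s(Y)\mid Y_{-s}]\,E[g_s(Y)\mid Y_{-s}]\Big]\le96\Delta^6\varepsilon\,E[p_s(Y)].$$

Summing over $s$ proves the inequality. In the setting of (2.1), $E[g_s(Y)\mid Y_{-s}]=E[g_s(Y)]$, which gives the bound on $\kappa$. $\square$

**2.3. Corollary.** *In a total system, let $y^*$ be an unknown configuration. Suppose that $Y$ has independent coordinates and that, on each scope, it differs from $y^*$ with probability at most $\varepsilon$. Then*

$$P(\hat s\in V(y^*))\ge1-96\Delta^6\varepsilon.$$

*Proof.* Let $g_s$ be the indicator that $Y$ and $y^*$ differ on $I_s$. If $g_{\hat s}=0$, then $\hat s\in V(y^*)$. $\square$

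Taking the coordinates to be the admissible vertex labels and the sites to be the triangles gives the statement about Sperner's lemma in Section 1.

### 2.2. Systems which are not total

A single configuration without solutions brings back the Bonferroni factor, up to a power of $\Delta$.

**2.4. Theorem.** *If a system is not total and every $A_s$ is non-empty, then $\kappa\ge m/(6\Delta^2)$.*

*Proof.* Let $V(y^0)=\emptyset$. A ball of radius two has at most $\Delta^2+1$ sites. We can thus choose $N\ge m/(2\Delta^2)$ sites $s_1,\dots,s_N$ at mutual distances of at least three. No scope meets two of the sets $I_{s_j}$.

For each $j$, start from $y^0$ and change the coordinates in $I_{s_j}$, one at a time, to those of a member of $A_{s_j}$. Stop just before a solution first appears, and call the next change the $j$th switch. Now make the preliminary changes for all $j$ together. The resulting configuration has no solution. If the switches in a set $D$ are turned on, the solution set is $\bigcup_{j\in D}V_j$. Here the $V_j$ are fixed, disjoint and non-empty, and each site of $V_j$ has the coordinate of switch $j$ in its scope.

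Under the law $P_j$, let switch $j$ be on, and let each other switch be on independently with probability $\varepsilon$. For $s\in V_l$ with $l\ne j$, let $g_s$ be the indicator that switch $l$ is on. Put $g_s=0$ at all other sites. Then $E_j[g_s]\le\varepsilon$.

Given any rule, let $a_{jl}$ be its probability of selecting from $V_l$ when exactly the switches $j$ and $l$ are on. Since $a_{jl}+a_{lj}=1$,

$$\frac1N\sum_jE_j[g_{\hat s}]\ge\frac1N\sum_{j\ne l}\varepsilon(1-\varepsilon)^{N-2}a_{jl}=\frac{N-1}2\,\varepsilon(1-\varepsilon)^{N-2}.$$

Letting $\varepsilon\to0$ gives $\kappa\ge(N-1)/2$. Also $\kappa\geq1$, by taking $g_s=1$, and so $\kappa\ge N/3$. $\square$

The same calculation shows that a power of $\Delta$ is needed in Theorem 2.2. Take $\Delta$ binary switches, a site for each switch which is a solution when it is on, and one more site which is a solution when all are off. This system is total and has $\kappa\ge(\Delta-1)/2$.

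### 2.3. An alternative score

The score $T_s$ may be hard to compute. When existence follows from a signed count, as in Sperner's lemma, it can be replaced by the value of an assignment problem.

**2.5. Theorem.** *In a connected system, suppose that each site has an integer charge $c_s(y)$, determined by its scope, with $|c_s|\le A$. Suppose also that $\sum_sc_s(y)$ is a positive constant and that every site of positive charge is a solution. Then Theorem 2.2 holds, with the constant $6\Delta^2(2\Delta)^{4A\Delta}$, for a rule computable from the charges in time polynomial in $m$ and $A$.*

*Proof.* Split the charges into units. Assign distinct positive units to all the negative units and to one extra point at $s$, and redefine $T_s(y)$ as the least total distance of such an assignment. By the integrality of the assignment problem,

$$T_s(y)=\min_\omega\|c(y)-\delta_s-\omega\|,$$

where $\|\cdot\|$ is the transport norm for the graph distance and $\omega$ ranges over non-negative measures of mass $\sum_tc_t-1$.

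Changing the coordinates in $I_t$ changes $c$ by a measure of total mass zero on $N[t]$, whose norm is at most $2A\Delta$. The triangle inequality therefore gives Lemma 2.1(b), with $2A\Delta$ in place of 4, and also (c). For (d), take $u$ to be the site of the positive unit assigned to $s$. The proof of Theorem 2.2 now applies, using (b) in both the numerator and the denominator of (2.4). $\square$

## 3. Estimation for local equations

Let $\mathbb M$ be a compact smooth Riemannian manifold without boundary, of dimension $d\ge1$, with uniform probability measure $\mu$. We observe independent pairs $(X_i,Z_i)$, $i=1,\dots,n$, from one of two models.

- In the *density model*, $X_i$ has density $f$ with respect to $\mu$, and we put $Z_i=1$ and $q=1$.
- In the *regression model*, $X_i$ has law $\mu$ and $Z_i=f(X_i)+\xi_i$, where $f:\mathbb M\to\mathbb R^q$ and the $\xi_i$ are independent standard normal vectors.

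Let $\mathcal H$ be the class of such $f$ with Hölder norm $\|f\|_{C^\beta}\le M$, or $\|f-1\|_{C^\beta}\le M$ in the density model. The numbers $\beta,M>0$ are known. For an integer $0\le r<\beta$, write

$$|g|_{r,x}=\sum_{j\le r}|\nabla^jg(x)|,\qquad \|g\|_r=\sup_x|g|_{r,x},\qquad a=\frac{\beta-r}{2\beta+d}.$$

The pointwise and uniform rates for derivatives of order $r$ are $n^{-a}$ and $(\log n/n)^a$. Constants $c,C>0$ may change from line to line, but do not depend on $n$ or $f$, and $n$ is assumed large.

**3.1. Definition.** A *local equation of order $r$* consists of a non-empty compact set $\mathbb X\subset\mathbb M$, bi-Lipschitz embeddings $\tau_1,\dots,\tau_J:\mathbb X\to\mathbb M$, and a residual $R(x,g)\ge0$. The residual is defined for $g\in C^r(\mathbb M,\mathbb R^q)$, is continuous in $x\in\mathbb X$, and satisfies

$$(3.1)\qquad |R(x,g)-R(x,g')|\le C_0\max_j|g-g'|_{r,\tau_j(x)}.$$

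A point $x$ is a *solution* for $g$ if $R(x,g)=0$. The equation is *forced* if every smooth $g$ has a solution.

After rescaling $R$, we may assume that $C_0=1$. Let $\mathcal F$ be the set of $f\in\mathcal H$ which have a solution. If the equation is forced, then $\mathcal F=\mathcal H$, by smooth approximation and compactness. Following Edelsbrunner et al. (2011) and Franek and Krčál (2015), we measure the robustness of solvability by

$$\rho(f)=\inf\{\|g-f\|_r: g\text{ is smooth and has no solution}\}.$$

For a forced equation, $\rho(f)=\infty$ for every $f$.

We need a local linear smoother. Split a function by a partition of unity subordinate to a finite atlas. Convolve each piece in its chart, at bandwidth $b$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. For small $b$, this defines a smooth integral kernel $K_b(x,u)$ with respect to $\mu$. It vanishes when $x$ and $u$ are more than $Cb$ apart, and Taylor's theorem gives

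$$(3.2)\qquad |\nabla_x^jK_b(x,u)|\le C_jb^{-d-j},\qquad \|K_bf-f\|_r\le Cb^{\beta-r}\quad\text{for } f\in\mathcal H.$$

Take two disjoint subsamples whose sizes are independent Poisson variables of mean $n/4$. The data run out with probability at most $e^{-cn}$, and we then return any point of $\mathbb X$. As $R$ is bounded on $\mathbb X\times\mathcal H$, this event can be ignored, and the subsamples treated as independent Poisson processes. Each gives an estimator

$$f_b(x)=\frac4n\sum_iK_b(x,X_i)Z_i.$$

Let $\tilde f$ and $\hat f$ be those from the first and second subsamples, with respective bandwidths

$$H=(\log n/n)^{1/(2\beta+d)},\qquad h=n^{-1/(2\beta+d)}.$$

Let $\tilde x$ minimize $R(\cdot,\tilde f)$, and put $\varepsilon_n=C_1(\log n/n)^a$, where $C_1$ is fixed in Lemma 3.2 below.

Now hold $\tilde f$ fixed and construct a local system. Partition $\mathbb M$ into the Voronoi cells $Q_s$ of a maximal $h$-separated set. Each cell has diameter at most $2h$, and any set of diameter $Ch$ meets a bounded number of cells. There is one coordinate for each cell, namely the finite list of observations of the second subsample which fall in it. All finite lists are allowed, and every configuration defines a smooth function $\hat f$.

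There is also one site for each cell. Site $s$ is a solution of the system if either

1. $R(x,\hat f)=0$ for some $x\in\bar Q_s\cap\mathbb X$, or
2. $|\hat f-\tilde f|_{r,x}>2\varepsilon_n$ for some $x\in\bar Q_s$.

Both conditions depend only on the derivatives of $\hat f$ on

$$D_s=\bar Q_s\cup\bigcup_j\tau_j(\bar Q_s\cap\mathbb X).$$

We therefore take the scope of $s$ to be the cells within distance $Ch$ of $D_s$. Since the $\tau_j$ are bi-Lipschitz, each scope contains boundedly many cells, and each cell belongs to boundedly many scopes. Hence $\Delta$ is bounded independently of $n$.

If this system is total, select $\hat s$ by (2.2). If $\hat s$ satisfies the first condition, let $\hat x$ be a solution for $\hat f$ in $\bar Q_{\hat s}\cap\mathbb X$. In all other cases, put $\hat x=\tilde x$.

### 3.1. Asymptotic properties

We first record the usual error bounds in the form required.

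**3.2. Lemma.** *Let $e_s=\sup_{x\in D_s}|\hat f-f|_{r,x}$. Uniformly over $f\in\mathcal H$, we have $\max_sE[e_s^2]\le Cn^{-2a}$. If $C_1$ is large enough, then also $P(\|\tilde f-f\|_r>\varepsilon_n)\le Cn^{-2}$.*

*Proof.* Let $b$ be $h$ or $H$, and let $2\le p\le nb^d$. For $j\le r+d$, each component of $b^j\nabla^j(f_b-K_bf)(x)$ is a centred compound Poisson variable. By (3.2), its cumulant of order $l\ge2$ is at most $l!\,C^l(nb^d)^{1-l}$ in absolute value. Bernstein's inequality then bounds its $L^p$ norm by $C\sqrt{p/(nb^d)}$.

On a coordinate cube with side of order $b$, Sobolev's inequality bounds $\sup|g|$ by a constant times the sum of the averages of $b^j|\nabla^jg|$, for $j\le d$. Apply this to the derivatives of $f_b-K_bf$ up to order $r$, and use Minkowski's inequality and (3.2). For any set $D$ of diameter at most $Cb$, we obtain

$$(3.3)\qquad \Big\|\sup_{x\in D}|f_b-f|_{r,x}\Big\|_{L^p}\le C\Big(b^{\beta-r}+b^{-r}\sqrt{p/(nb^d)}\Big).$$

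The first claim follows with $b=h$ and $p=2$. With $b=H$ and $p=\log n$, the right side is at most $C(\log n/n)^a$. By Markov's inequality, $e^3$ times this bound is exceeded with probability at most $n^{-3}$. Since $\mathbb M$ is covered by at most $Cn$ sets of diameter $H$, the second claim follows. $\square$

Together with Theorem 2.2, this gives the following result. The estimator does not use $\rho(f)$.

**3.3. Theorem.** *For any local equation of order $r<\beta$, in either model, the randomized estimator $\hat x$ satisfies, for all $f\in\mathcal F$,*

$$E[R(\hat x,f)^2]\le\begin{cases}Cn^{-2a}&\text{if }\rho(f)>3C_1(\log n/n)^a,\\ C(\log n/n)^{2a}&\text{otherwise.}\end{cases}$$

*If the equation is forced, the first bound holds on the whole of $\mathcal H$.*

*Proof.* By Lemma 3.2, the event $\|\tilde f-f\|_r>\varepsilon_n$ contributes at most $Cn^{-2}$ to the risk. Condition on a first subsample for which $\|\tilde f-f\|_r\le\varepsilon_n$. If $x_f$ is a solution for $f$, then (3.1) gives

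$$(3.4)\qquad R(\tilde x,f)\le R(\tilde x,\tilde f)+\varepsilon_n\le R(x_f,\tilde f)+\varepsilon_n\le2\varepsilon_n.$$

This bounds the risk when the system is not total.

Suppose that it is total. If $\hat s$ satisfies the first condition, then $R(\hat x,f)\le e_{\hat s}$ by (3.1). Otherwise it satisfies the second, so that $e_{\hat s}>\varepsilon_n$, and (3.4) gives $R(\hat x,f)\le2e_{\hat s}$. The coordinates are independent and $e_s$ is determined by the scope of $s$. Theorem 2.2 and Lemma 3.2 thus bound the conditional risk by

$$4\cdot96\Delta^6\max_sE[e_s^2]\le Cn^{-2a}.$$

It remains to check that the system is total when $\rho(f)>3\varepsilon_n$. Take any configuration. If no site satisfies the second condition, then $\|\hat f-f\|_r\le3\varepsilon_n<\rho(f)$. Hence $\hat f$ has a solution, and some site satisfies the first condition. $\square$

### 3.2. Minimax rates

Define the minimax risk, over all possibly randomized estimators with values in $\mathbb X$, by

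$$\mathcal R_n=\inf_{\hat x}\sup_{f\in\mathcal F}E[R(\hat x,f)^2].$$

We say that a function vanishes to order $r$ at a point if its derivatives of order less than $r$ are zero there.

**3.4. Definition.** A local equation is *homogeneous linear* if $R(x,g)=|L_xg|$ for linear maps $L_x$, and the following holds. For every smooth $g$ there is a family $(g_x)_{x\in\mathbb X}$, bounded in every $C^j$ norm, such that $L_xg_x=L_xg$ and $g_x$ vanishes to order $r$ at $\tau_1(x),\dots,\tau_J(x)$. In the density model we also require $L_x1=0$.

The condition says that only derivatives of order exactly $r$ matter. For $r=0$ we can take $g_x=g$, and for $L_xg=\nabla g(x)$ we can take $g_x=g-g(x)$.

**3.5. Theorem.** *Consider a homogeneous linear equation of order $r<\beta$, in either model, where $\mathbb X$ has non-empty interior.*

*(a) If the equation is forced, then $\mathcal R_n\le Cn^{-2a}$.*

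*(b) If it is not forced, then $\mathcal R_n\asymp(\log n/n)^{2a}$.*

*(c) Suppose that it is forced and that $\beta\ge r+1$. Suppose also that some smooth $g$ has a finite solution set $X_0$, with $R(x,g)\ge c\operatorname{dist}(x,X_0)$, and that some smooth $g'$ has no solution in $X_0$. Then $\mathcal R_n\asymp n^{-2a}$.*

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bounds, fix $A>1$ exceeding the Lipschitz constants of the $\tau_j$. By a cutoff at scale $b$ around a bounded number of points, we mean a smooth function $\psi$ which equals one within distance $Ab$ of them, vanishes beyond distance $2Ab$, and has $j$th derivatives $O(b^{-j})$. If $u$ is smooth and vanishes to order $r$ at these points, the $j$th derivatives of $\psi u$ are $O(b^{r-j})$. Therefore

$$(3.5)\qquad \|b^{\beta-r}\psi u\|_{C^\beta}\le C,\qquad \|b^{\beta-r}\psi u\|_{L^2}^2\le Cb^{2\beta+d}.$$

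The functions $\phi$ constructed below contain a small constant factor $\eta$. In the regression model we take $f=\phi$. In the density model we take $f=1+\phi-\int\phi\,d\mu$, which has the same residual and is at least $1/2$. In both cases $f\in\mathcal H$ for small $\eta$, and the Kullback–Leibler divergence between the sample laws for $\phi$ and $\phi'$ is at most $Cn\|\phi-\phi'\|_{L^2}^2$.

For (b), take a smooth $g$ with no solution, so that $|L_xg|\ge c$ on $\mathbb X$. Choose at least $cH^{-d}$ points $x_l\in\mathbb X$ which are $H$-separated, and let $\psi_l$ be a cutoff at scale $H$ around $\tau_1(x_l),\dots,\tau_J(x_l)$. Put

$$B_l=\{x\in\mathbb X:\tau_j(x)\in\operatorname{supp}\psi_l\text{ for some }j\}.$$

By the bi-Lipschitz property, each $B_l$ meets boundedly many others. We may thus retain $N\ge cH^{-d}$ points for which these sets are disjoint. Define

$$\phi_0=\eta H^{\beta-r}g,\qquad \phi_l=\eta H^{\beta-r}(g-\psi_lg_{x_l}).$$

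Then $x_l$ is a solution for $\phi_l$, while $R(x,\phi_l)\ge c\eta H^{\beta-r}$ outside $B_l$. By (3.5), the sample laws satisfy $\mathrm{KL}(P_l,P_0)\le C\eta^2\log n$. Fano's inequality, see Tsybakov (2009), Chapter 2, gives for any estimator

$$\frac1N\sum_{l=1}^NP_l(\hat x\in B_l)\le\frac{C\eta^2\log n+\log2}{\log N}\le\frac12$$

when $\eta$ is small. Hence $\mathcal R_n\ge cH^{2(\beta-r)}$, as required.

For (c), take cutoffs around $\tau_1(z),\dots,\tau_J(z)$ at a fixed small scale, for each $z\in X_0$, and multiply them by $g'_z$. The resulting functions $u_z$ vanish to order $r$ at every point of $\bigcup_j\tau_j(X_0)$, and $L_zu_z\neq0$. A generic linear combination $u$ of them therefore has $L_zu\ne0$ for all $z\in X_0$. Let $\psi$ be a cutoff at scale $h$ around all these points, and put

$$\phi_0=\eta g,\qquad \phi_1=\eta(g+h^{\beta-r}\psi u).$$

Within distance $h$ of $X_0$, we have $|L_x(\phi_1-\phi_0)|=\eta h^{\beta-r}|L_xu|\ge ch^{\beta-r}$. Elsewhere, $R(x,\phi_0)\ge ch\ge ch^{\beta-r}$. Thus

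$$R(x,\phi_0)+R(x,\phi_1)\ge ch^{\beta-r}\quad\text{for all }x\in\mathbb X.$$

By (3.5), $\mathrm{KL}(P_1,P_0)\le C$. Every event $D$ satisfies $P_0(D)+P_1(D^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_0)}$, see again Tsybakov (2009). Taking $D=\{R(\hat x,\phi_0)\ge R(\hat x,\phi_1)\}$ gives $\mathcal R_n\ge ch^{2(\beta-r)}$. $\square$

## 4. Examples

We return first to the choice of origin, and then consider other equations on the circle and in higher dimensions.

### 4.1. The origin of the circular Bernstein polynomial

Let $\theta_1,\dots,\theta_n$ be a sample from a bounded density $f$ on the circle, with empirical measure $P_n$. For a polynomial of order $k$, put $w=2\pi/k$. The differences between the first and last weights at the origin $\nu$, in the sample and in the population, are

$$\hat G(\nu)=P_n(\nu,\nu+w]-P_n(\nu-w,\nu],\qquad G(\nu)=E[\hat G(\nu)].$$

Carnicero et al. (2018) show that some origin has $|\hat G(\nu)|\le1/n$. At a fixed $\nu$, the variance of $\hat G(\nu)$ is at most $4\pi\|f\|_\infty/(nk)$. Their origin can be chosen to solve the population equation with this same order of accuracy, without any smoothness assumption.

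**4.1. Theorem.** *Let $3\le k\le\sqrt n$. There is a randomized origin $\hat\nu$, computed from the sample and $k$ alone, such that $|\hat G(\hat\nu)|\le1/n$ almost surely and*

$$E[G(\hat\nu)^2]\le\frac{C\|f\|_\infty}{nk},$$

*where $C$ is an absolute constant.*

*Proof.* Let $Q_s=(sw,(s+1)w]$, with indices modulo $k$, and take as coordinates the finite point configurations in these arcs. Site $s$ is a solution if $\hat G$ takes both a non-positive and a non-negative value on $\bar Q_s$. This depends only on the data in $J_s=Q_{s-1}\cup Q_s\cup Q_{s+1}$, so $\Delta\le4$.

The system is total, since otherwise $\hat G$ would have one strict sign on the whole circle, whereas its integral is zero. Select $\hat s$ by (2.2). Almost surely the integer-valued function $n\hat G$ has jumps of size at most two, so we can choose $\hat\nu\in\bar Q_{\hat s}$ with $|n\hat G(\hat\nu)|\le1$.

Let $N_s$ and $m_s$ be the count and the probability of $J_s$, so that $m_s\le3w\|f\|_\infty$. Put $g_s=0$ if $N_s=0$, and otherwise

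$$g_s=\frac1{N_s}\sup_{\nu\in\bar Q_s}\Big(n\hat G(\nu)-\frac{N_sG(\nu)}{m_s}\Big)^2.$$

Given the data outside $J_s$, the count $N_s$ is fixed, and the points in $J_s$ are a sample from the conditional law on that arc. The Dvoretzky–Kiefer–Wolfowitz inequality $P(\sqrt N\|F_N-F\|_\infty>t)\le2e^{-2t^2}$, see Massart (1990), gives $E[g_s\mid Y_{-s}]\le C$. Theorem 2.2 then gives $E[g_{\hat s}]\le C$.

There are three cases. If $m_{\hat s}\le(nk)^{-1/2}$, then $G(\hat\nu)^2\le m_{\hat s}^2\le1/(nk)$. If $m_{\hat s}$ is larger and $N_{\hat s}\ge nm_{\hat s}/2$, then

$$G(\hat\nu)^2\le\frac{2m_{\hat s}^2}{N_{\hat s}^2}\big(1+N_{\hat s}g_{\hat s}\big)\le\frac{4m_{\hat s}}n(1+g_{\hat s}).$$

By the Chernoff bound, the remaining case has probability at most $k\exp(-\sqrt{n/k}/8)\le C/(nk)$. Since $|G|\le1$ and $\|f\|_\infty\ge1/(2\pi)$, the result follows. $\square$

### 4.2. Turning points and chords

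The equation $\nabla f(x)=0$ is forced on every compact manifold without boundary. For $\beta>1$, Theorem 3.3 therefore gives

$$\sup_{f\in\mathcal H}E|\nabla f(\hat x)|^2\le Cn^{-2(\beta-1)/(2\beta+d)}.$$

This covers densities on the circle, the sphere and the torus, however flat or numerous their turning points are. For $\beta\ge2$ the rate is optimal, by Theorem 3.5(c) with $g$ a Morse function.

On the circle, fix $0<\alpha<2\pi$ and seek an arc of length $\alpha$ which does not cross zero and has equal densities at its ends. Here $\mathbb X=[0,2\pi-\alpha]$ and $L_xf=f(x+\alpha)-f(x)$. The chord theorem of Lévy (1934) says that every continuous periodic function has such an arc if and only if $2\pi/\alpha$ is an integer. By approximation, the same is true for smooth functions. Theorem 3.5(c) applies with $g=\cos$ and $g'=\sin$. For $\beta\ge1$, we conclude that

$$\mathcal R_n\asymp\begin{cases}n^{-2\beta/(2\beta+1)}&\text{if }2\pi/\alpha\text{ is an integer},\\ (\log n/n)^{2\beta/(2\beta+1)}&\text{otherwise.}\end{cases}$$

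### 4.3. Vector fields and fixed points

Let $\mathbb M\subset\mathbb R^q$ be connected and orientable. In the regression model, let $L_xf$ be the tangential part of $f(x)$. By the Poincaré–Hopf theorem and its converse, see Hirsch (1976), Chapter 5, every tangent field has a zero if and only if the Euler characteristic $\chi(\mathbb M)$ is not zero. Taking $g$ to be the gradient of a Morse function in Theorem 3.5(c), we obtain, for $\beta\ge1$,

$$\mathcal R_n\asymp\begin{cases}n^{-2\beta/(2\beta+d)}&\text{if }\chi(\mathbb M)\ne0,\\ (\log n/n)^{2\beta/(2\beta+d)}&\text{if }\chi(\mathbb M)=0.\end{cases}$$

Thus a calm point of a wind field is strictly easier to find on the two-dimensional sphere than on the two-dimensional torus, even when the field on the torus is known to have one.

This example also shows that the threshold for $\rho(f)$ in Theorem 3.3 has the right order. Let $\chi(\mathbb M)=0$. In the proof of Theorem 3.5(b), add $\eta H^{\beta-1}\psi_lv_l$ to $\phi_l$, where $v_l$ is the gradient of $\frac12\operatorname{dist}(\cdot,x_l)^2$. The added term satisfies the bounds in (3.5), so the proof is unchanged. The new field has outward normal component $\eta H^\beta$ on the sphere of radius $H$ around $x_l$, and any smaller perturbation of it has a zero inside. Hence the logarithmic lower bound holds even on the subclass $\rho(f)\ge\eta(\log n/n)^a$.

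Finally, Theorem 3.3 does not require linearity. Let $\mathbb X$ be a compact convex set in a chart of the flat torus, let $q=d$, and let $\Pi$ be the Euclidean projection onto $\mathbb X$. By Brouwer's theorem, the equation with residual $|\Pi(g(x))-x|$ is forced. Therefore, uniformly over the regression functions in $\mathcal H$ which map $\mathbb X$ into itself,

$$E|f(\hat x)-\hat x|^2\le Cn^{-2\beta/(2\beta+d)}.$$

## 5. Conclusions

For local systems of bounded overlap in which every site can be a solution, we have shown that the cost of selection is either bounded or proportional to the number of sites, according to whether a solution always exists. In the smooth models of Section 3, the same distinction separates the pointwise and uniform rates for homogeneous linear equations. Several questions remain.

Firstly, the constants are large. The best power of $\Delta$ in Theorem 2.2 lies between one and six, and we have not determined it. We have also given an efficient rule only for the signed counts of Theorem 2.5.

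Secondly, the smoothness in Section 3 is assumed known, and the bounds concern the residual. They give a bound on the distance to the solution set when the residual grows at least as a power of that distance.

Finally, locality cannot simply be dropped. For vector fields on the torus, the residual $|f(x)|-\min|f|$ always has a zero, but it requires the logarithm by Section 4.3. It would be useful to know what happens between this case and bounded overlap, for example for equations which involve several freely moving points.

## References

[1] Asi, H. and Duchi, J.C. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms, *Adv. Neural Inf. Process. Syst.*, **33**.

[2] Carnicero, J.A., Wiper, M.P. and Ausín, M.C. (2018). Density estimation of circular data with Bernstein polynomials, *Hacet. J. Math. Stat.*, **47**, 273–286.

[3] Davenport, S., Nichols, T.E. and Schwartzman, A. (2022). Confidence regions for the location of peaks of a smooth random field, arXiv:2208.00251.

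[4] Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory, *J. Math. Phys.*, **43**, 4452–4505.

[5] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis, *Proc. 47th ACM Symposium on Theory of Computing*, 117–126.

[6] Eddy, W.F. (1980). Optimum kernel estimators of the mode, *Ann. Statist.*, **8**, 870–882.

[7] Edelsbrunner, H., Morozov, D. and Patel, A. (2011). Quantifying transversality by measuring the robustness of intersections, *Found. Comput. Math.*, **11**, 345–361.

[8] Franek, P. and Krčál, M. (2015). Robust satisfiability of systems of equations, *J. ACM*, **62**, Article 26.

[9] Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection, arXiv:2512.04059.

[10] Hirsch, M.W. (1976). *Differential Topology*, Springer, New York.

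[11] Lévy, P. (1934). Sur une généralisation du théorème de Rolle, *C. R. Acad. Sci. Paris*, **198**, 424–425.

[12] Lovász, L., Naor, M., Newman, I. and Wigderson, A. (1995). Search problems in the decision tree model, *SIAM J. Discrete Math.*, **8**, 119–132.

[13] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269–1283.

[14] McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy, *Proc. 48th IEEE Symposium on Foundations of Computer Science*, 94–103.

[15] Müller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions, *Scand. J. Stat.*, **12**, 221–232.

[16] Papadimitriou, C.H. (1994). On the complexity of the parity argument and other inefficient proofs of existence, *J. Comput. System Sci.*, **48**, 498–532.

[17] Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8**, 1348–1360.

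[18] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053.

[19] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[20] Zrnic, T. and Jordan, M.I. (2023). Post-selection inference via algorithmic stability, *Ann. Statist.*, **51**, 1666–1691.
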